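# Computing the Oracle Factorization: an Identity Testing approach to Distributional Representation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Zamboni, Metelli and Restelli learn state aggregations for distributional policy evaluation and compare them with an *oracle factorization*, which merges the states that are equivalent under the policy and is supplied by hand. We ask whether this oracle can be implemented. This requires deciding whether two infinite discounted sums have exactly the same law, which can happen even when their truncations differ at every horizon. We first prove that two states differ if and only if an explicit linear system, written at roots of unity, is solvable. We then solve this system in randomized polynomial time. The running time is polynomial in the number of bits of the rewards, the probabilities and the discount factor, given one prime divisor of the discount's denominator. The result extends to vector rewards and to the factorization that is valid for all stationary policies at once. Finally, we show that for every fixed rational discount the problem is at least as hard as symbolic determinant identity testing, so removing the randomness would derandomize that problem too.

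## 1 Introduction

Distributional Reinforcement Learning (D-RL) [Bellemare et al., 2023] describes a state by the law of its return. Zamboni et al. [2023] use this description to learn a representation. They fit a Maximum Entropy (Max-Ent) model with state-aggregation features and refine the aggregation for as long as a generalization criterion improves. Their reference point is an oracle factorization, which is known in their experiments by the design of the environment.

In a general model, it is unclear how to find this factorization even when all the parameters are known. Equal values are necessary for merging two states but not sufficient. Bisimilarity is sufficient but not necessary. The laws themselves may be singular, and approximating them can reveal a difference but does not by itself certify an equality. Our first question is therefore:

Q1: *Which finite test decides whether two states have the same return distribution?*

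Section 3 gives two answers. A classical argument shows that exponentially many moments suffice. Our main structural result replaces them with a number of *twisted* moments that is linear in the bit length of the probabilities. These are weighted by a root of unity, and the proof that they suffice is arithmetic: a wrong answer would force more powers of a prime into the denominators of path probabilities than can be present.

This test still involves exponentially many equations, over a number field of exponential degree. This leads to a second question:

Q2: *Can the oracle factorization be computed in polynomial time? What stands in the way of doing so deterministically?*

In Section 4 we solve the equations in randomized polynomial time and show that the problem contains symbolic determinant identity testing. A comparable algorithm was known for undiscounted total rewards [Kiefer et al., 2012], whose generating functions are rational. For discounted returns we know of no published subexponential algorithm. Section 5 illustrates why simpler tests fail.

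## 2 Preliminaries

### 2.1 Markov Decision Processes

We consider a finite Markov decision process (MDP) with states $\mathcal S=\{1,\dots,n\}$, a discount $\gamma\in(0,1)$, and $\rho$ possible reward values. A stationary policy induces a kernel $P(s',r\mid s)$ over the next state and the reward.

The model is *rational* if the discount, rewards and probabilities are rational numbers, written in binary. In this case we use the following notation.

- $\gamma=a/b$ in lowest terms, and $\ell$ is a prime dividing $b$.
- $D$ is a common denominator of the entries of $P$.
- The rewards are integers of modulus at most $R\ge1$. This is arranged by rescaling, which preserves equality of laws.
- $v_\ell(x)$ is the exponent of $\ell$ in the integer $x$.

### 2.2 Distributions of Returns and their Transforms

Let $\eta(s)$ be the law of the return $G(s)=\sum_{t\ge0}\gamma^tR_t$ from $s$. Define a column vector $M$ and a matrix $A$ of entire functions by

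$$M_s(z)=\mathbb E\,e^{zG(s)},\qquad A_{ss'}(z)=\sum_rP(s',r\mid s)e^{rz}.$$

The distributional Bellman equation reads

$$M(z)=A(z)M(\gamma z),\qquad M(0)=\mathbf 1.\tag{1}$$

For a row vector $\psi$ of functions, put

$$(T\psi)(z)=\psi(z/\gamma)A(z/\gamma),\qquad \operatorname{mass}(\psi)=\psi(0)\mathbf 1.$$

Since $A(0)$ is stochastic, Eq. (1) gives

$$\big((T\psi)M\big)(z)=(\psi M)(z/\gamma),\qquad \operatorname{mass}(T\psi)=\operatorname{mass}(\psi).\tag{2}$$

To compare two distinct states $s,s'$, we take the row $u=\mathbf e_s-\mathbf e_{s'}$ and write $u_i=T^iu$. Thus $\eta(s)=\eta(s')$ if and only if $uM=0$.

### 2.3 Maximum Entropy and the Oracle Factorization

**Definition 1** (Oracle Factorization). *The oracle factorization is the partition of $\mathcal S$ in which $s$ and $s'$ share a cell if and only if $\eta(s)=\eta(s')$.*

This is the natural target for Max-Ent representation learning. Fix an interval containing the returns and a state marginal $\mu$ of full support. For a partition $\{S_j\}$, impose the true expectations of the features $g^i\mathbb 1[s\in S_j]$ for $1\le i\le m$. Zamboni et al. use $m=1$ and leave the marginal free.

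Suppose that the Max-Ent solution exists. By strict concavity, it gives one conditional law to all the states of a cell, and the moments of this law are the $\mu$-averages of the true ones. It is feasible for the partition into singletons, and hence optimal for it, exactly when the first $m$ moments are constant on each cell. Bounded laws are determined by their moments, so the oracle factorization is the coarsest partition that meets this condition for every $m$.

## 3 Equality of Return Distributions: A Finite Test

This section answers Q1. We begin with the bound that ordinary moment features provide.

**Lemma 1** (Moment Bound). *For arbitrary real parameters, if $\eta(s)\ne\eta(s')$, then the two laws differ in a moment of order less than $(n!)^{\rho-1}$.*

Moments satisfy linear Bellman equations [Sobel, 1982], so Lemma 1 gives an exponential-time test for rational models. A polynomial bound on the order would derandomize symbolic determinant identity testing, by Theorem 3 below. We take a different route.

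### 3.1 A Linear System at Roots of Unity

Assume that the model is rational. Let $\mathcal E$ be the ring of finite sums $f(z)=\sum_\alpha c_\alpha e^{\alpha z}$ with $c_\alpha\in\mathbb Q$ and $\alpha\in\mathbb Z[1/a]$. The operator $T$ maps $\mathcal E^n$ into itself. Set

$$N=1+v_\ell(D),\qquad k=\min\{j:2^{j-1}>2Rn^2b^n\},\qquad \mathcal P=\mathbb C[z]/(z^N).\tag{3}$$

Both $N$ and $k$ are polynomial in the input length.

Let $\zeta$ be a root of unity whose order is a power of $\ell$. Since $a$ is invertible modulo that order, $\zeta^\alpha$ is well defined for all $\alpha\in\mathbb Z[1/a]$.

**Definition 2** (Twisted Moments). *The ring homomorphism $J_\zeta:\mathcal E\to\mathcal P$ is*

$$J_\zeta\Big(\sum_\alpha c_\alpha e^{\alpha z}\Big)=\sum_\alpha c_\alpha\zeta^\alpha e^{\alpha z}\pmod{z^N}.$$

*It acts entrywise on vectors and matrices.*

The coefficient of $z^j$ is $\sum_\alpha c_\alpha\zeta^\alpha\alpha^j/j!$. It is a moment in which each atom is weighted according to its residue modulo the order of $\zeta$.

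**Theorem 1** (Finite Test). *In a rational model, $\eta(s)\ne\eta(s')$ if and only if there is a row*

$$\psi(z)=\sum_{j=0}^{N-1}x_je^{jz},\qquad x_j\in\mathbb Q^n,\qquad \operatorname{mass}(\psi)=1,\tag{4}$$

*such that, for every primitive $\ell^k$-th root of unity $\zeta$,*

$$J_\zeta T^i\psi\in\sum_{j=0}^{n-1}\mathcal P\cdot J_\zeta u_j\qquad\text{for all }k\le i<k+nN.\tag{5}$$

For one root $\zeta$, condition (5) is a linear system of polynomial size. Its unknowns are the $nN$ coordinates of $x=(x_0,\dots,x_{N-1})$ and the coefficients of the multipliers in $\mathcal P$. The theorem needs no ergodicity or invertibility assumption, and different reward sequences may have the same discounted sum.

### 3.2 Proof Sketch

The full proof is in Appendix A. Let $U$ be the span of the rows $u_i$ over the meromorphic functions. Exactly one of the following holds:

- The laws differ, and $U$ contains a row in $\mathcal E^n$ of mass one.
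- The laws agree, and $U$ annihilates a column $w\in\mathcal E^n$ with $w(0)=\mathbf 1$.

These witnesses may be too large to write down. In the first case, however, Eq. (5) depends on only the first $N$ Taylor coefficients of the witness, which yields a solution of the form (4).

In the second case, suppose that a solution $\psi$ exists. Then $(T^i\psi)w$ is a Laurent polynomial in a suitable exponential variable, with value $1$ at $1$. Each application of $T$ gives it $N$ more cyclotomic factors, each of value $\ell$ at $1$. Its denominators must therefore gain $N$ factors of $\ell$ per step. A transition supplies at most $N-1$, which is a contradiction.

## 4 Computing the Oracle Factorization

This section answers Q2.

### 4.1 A Randomized Polynomial-Time Algorithm

There are two obstacles to using Theorem 1: there are exponentially many roots $\zeta$, and each has exponential degree over $\mathbb Q$. Both are removed by the fact that the roots are Galois conjugates of one another. A small random sample of them already imposes all the constraints. Moreover, for a random sample, the ranks of the resulting matrices can be read from numerical approximations with polynomially many bits.

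---

**Algorithm 1** Return Equivalence Test

---

**Require:** $(P,\gamma,\ell,s,s')$ $\quad\triangleright$ rational model, prime divisor of $b$, two states

1. Compute $N$ and $k$ from Eq. (3).
2. Draw $10(nN)^2$ independent uniform primitive $\ell^k$-th roots of unity.
3. Form the linear system consisting of $\operatorname{mass}(\psi)=1$ and Eq. (5) at the drawn roots.
4. Compute the ranks of its coefficient and augmented matrices as in Lemma 6.
5. **return** *different* if the ranks agree, and *equal* otherwise.

---

**Theorem 2** (Computing the Oracle). *Given a rational model, a prime divisor of the denominator of $\gamma$, and $\delta\in(0,1)$, one can compute the oracle factorization exactly, with probability at least $1-\delta$, in time polynomial in the bit length of the input and $\log(1/\delta)$.*

The prime is immediately available when $\gamma$ is fixed or is given as a decimal or binary expansion. The running time is polylogarithmic in both the reward range and the effective horizon $1/(1-\gamma)$, and it does not depend on how close two unequal laws are. Taking a disjoint union of models, we can also compare two policies or two MDPs.

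Because the algorithm accepts long numbers, random substitutions give two further results.

**Corollary 1.** *Let a rational MDP have vector rewards, with the dimension part of the input. With the same guarantees and the same given prime, one can compute:*

1. *the partition of the states by the joint law of the vector return under a given rational policy;*
2. *the partition that merges two states if and only if their joint laws agree under every stationary policy.*

Both statements are proved in Appendix B.

### 4.2 Hardness

*Symbolic determinant identity testing* (SDIT) asks whether the determinant of a matrix of affine forms with integer coefficients is the zero polynomial.

**Theorem 3** (Hardness). *For every fixed rational $\gamma\in(0,1)$, SDIT reduces in deterministic polynomial time to deciding whether two states of a rational model share a cell of the oracle factorization.*

The proof is in Appendix C. A deterministic version of Theorem 2 would thus place SDIT in P, which implies circuit lower bounds [Kabanets and Impagliazzo, 2004].

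## 5 Illustrative Examples

The following examples are exact calculations. Each rules out a simpler test.

**Truncation and Bisimulation** Take $\gamma=0.98=49/50$, the value used by Zamboni et al., and independent fair bits $X_t,Y_t$. Consider three states:

- $s_1$ loops and pays $50X_t+49Y_t$;
- $s_2$ pays $50X_t$ and moves to $s_3$;
- $s_3$ loops and pays $50X_t+50Y_t$.

Since $50\gamma=49$, we have

$$G(s_2)=\sum_{t\ge0}\gamma^t(50X_t+49Y_{t+1}),$$

so $\eta(s_1)=\eta(s_2)$. The first rewards have different laws, so the states are neither bisimilar nor trace equivalent. Their $t$-step returns also differ for every $t\ge1$, because the means differ by $\frac{49}{2}\gamma^{t-1}$.

**A Fixed Number of Moments** Let one state emit $m$ uniform bits conditioned on even parity, and another emit $m$ uniform bits conditioned on odd parity. All later rewards are zero. This takes $2m+1$ states, and

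$$uM(z)=2^{1-m}\prod_{t<m}\big(1-e^{\gamma^tz}\big).$$

The laws differ, but their first $m-1$ moments agree. No fixed degree of Max-Ent features identifies the oracle factorization in all models.

**Fewer Twisted Moments** Take $\gamma=1/2$ and two looping states, both paying a $\mathrm{Binomial}(h,1/2)$ reward. Their laws agree, and $D=2^h$. For $i\ge k$, the row $J_\zeta T^i\psi$ contains the factor $(1-e^{2^{k-1}z})^h$, which vanishes modulo $z^h$. With $N=h$, every $\psi$ would pass the test. Hence the value $N=1+v_\ell(D)$ in Theorem 1 cannot be lowered in general.

## 6 Discussion

### 6.1 Related Works

**Distributional State Abstraction** Liu et al. [2021] introduced $Z^\pi$-irrelevance, which merges state-action pairs with equal binned return distributions, and gave a sample-based method with a statistical guarantee. Zamboni et al. [2023] select an aggregation by structural risk minimization. Neither method decides exact equality of laws. Bisimulation can be computed efficiently [Givan et al., 2003], but it may be strictly finer than the oracle factorization.

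**Equivalence of Probabilistic Systems** Trace equivalence is decidable in polynomial time [Tzeng, 1992]. The closest results to ours are those of Kiefer et al. [2012, 2013], who decide equality of undiscounted reward distributions in randomized polynomial time. Their generating functions are rational and can be evaluated exactly at random points. With discounting, Eq. (1) couples different arguments and its solution is an infinite matrix product, so that method does not apply. Exact questions about discounted sums can be difficult: Boker et al. [2015] left open the decidability of whether a given rational is such a sum.

**Arithmetic Tools** Lemma 1 is a multiplicity estimate in the style of Shidlovsky; see Bertrand [2012] for $q$-difference versions. The comparison of cyclotomic zeros with the growth of denominators is an elementary form of the uniqueness principle for $p$-adic distributions of Amice and Vélu [1975] and Vishik [1976]. Zero testing by a random Galois conjugate is due to Chen and Kao [2000] and Blömer [1998], and was developed for cyclotomic fields by Balaji et al. [2021].

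### 6.2 Conclusions and Future Works

For known rational models, the oracle factorization can be computed exactly in randomized polynomial time, and derandomizing the computation is at least as hard as derandomizing SDIT. This is a complexity result, and we have not optimized the polynomial or implemented the algorithm. We leave three questions open: whether the given prime can be avoided when the denominator of $\gamma$ is hard to factor, whether the problem reduces deterministically to SDIT, and whether Theorem 2 extends to irrational algebraic discounts.

# A Main Proof and Lemmas

**Contribution Highlights** Lemma 2 combines standard module theory with the Bellman equation, and Lemma 1 follows from it by a classical determinant argument. The main new step is the reduction in Theorem 1, obtained from Lemmas 3 and 4 and the final divisibility argument. In Appendix B, Lemma 6 applies the known random-conjugate method.

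## Initial Step

In this step the parameters may be arbitrary real numbers. Let $\mathcal K$ be the field of real meromorphic germs at $0$. Let $d\le n$ be maximal such that $u_0,\dots,u_{d-1}$ are independent over $\mathcal K$, and let $U$ be their span.

We have $u_d\in U$, and $T(f\psi)=f(z/\gamma)\,T\psi$ for $f\in\mathcal K$. Hence $TU\subseteq U$, and $U$ contains every $u_i$. By Eq. (2), $uM=0$ if and only if $UM=0$. Let $X$ be the matrix with rows $u_0,\dots,u_{d-1}$, and fix a nonzero $d\times d$ minor $\Delta$ of $X$.

Let $\mathcal O$ be either of two rings:

- the real analytic germs at $0$;
- for a rational model, $\mathbb Q[y,y^{-1}]\subseteq\mathcal E$, where $y=e^{z/a^n}$.

Each is a principal ideal domain that contains the entries of $X$ and contains the constant $f(0)$ whenever it contains $f$.

The module $U\cap\mathcal O^n$ has rank $d$, since linear independence is decided by minors. The quotient of $\mathcal O^n$ by this module is finitely generated and torsion-free, and hence free. There is therefore a matrix $Q\in GL_n(\mathcal O)$ whose first $d$ rows form a basis of $U\cap\mathcal O^n$. Let $B$ be the matrix of these rows.

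**Lemma 2** (Alternative). *The laws agree if and only if $B(0)\mathbf 1=0$. If they agree, there is a column $w\in\mathcal O^n$ with $Uw=0$ and $w(0)=\mathbf 1$. If they differ, $U\cap\mathcal O^n$ contains a row of mass one.*

*Proof.* Suppose that $B(0)\mathbf 1\ne0$. Then $(BM)(0)\neq0$, so $UM\ne0$ and the laws differ. A constant multiple of some row of $B$ has mass one.

Suppose that $B(0)\mathbf 1=0$, and set $w=Q^{-1}Q(0)\mathbf 1$. Then $w(0)=\mathbf 1$ and $Bw=B(0)\mathbf 1=0$, so $u_iw=0$ for every $i$. Evaluating this identity at $\gamma^iz$ and using Eq. (1), we obtain, for $z$ in a disc on which $w$ is analytic,

$$uM(z)=uA(z)A(\gamma z)\cdots A(\gamma^{i-1}z)\,\big(M-w\big)(\gamma^iz).$$

For imaginary $z$, every matrix in the product has $\infty$-norm at most one, and the last factor tends to zero as $i\to\infty$. So $uM$ vanishes on a segment, and hence identically. □

*Proof of Lemma 1.* Take $\mathcal O$ to be the analytic germs and write $X=CB$ with $C$ over $\mathcal O$. Then

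$$\operatorname{adj}(C)\,XM=\det(C)\,BM.$$

Let $\nu$ be the order of $uM$ at $0$, which is the order of the first moment that differs. By Eq. (2), every entry of $XM$ has order $\nu$. By Lemma 2, $(BM)(0)\ne0$. Since $\det C$ divides $\Delta$, we get $\nu\le\operatorname{ord}\det C\le\operatorname{ord}\Delta$.

Now $u_i(z)=uA(z/\gamma^i)\cdots A(z/\gamma)$. In each term of $\Delta$, the scale $\gamma^{-j}$ therefore carries a sum of $d-j$ rewards. Such a sum takes at most $(d-j+1)^{\rho-1}$ values. Multiplying over $1\le j<d$, we see that $\Delta$ has at most $(d!)^{\rho-1}$ distinct frequencies. By the Vandermonde determinant, the order of a nonzero exponential sum is less than its number of frequencies. □

## Intermediate Step

From now on the model is rational, and all roots of unity have order a power of $\ell$. Write $\zeta'=\zeta^{1/\gamma}$. The definitions give, for $\psi\in\mathcal E^n$,

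$$(J_\zeta T\psi)(z)=(J_{\zeta'}\psi)(z/\gamma)\,(J_{\zeta'}A)(z/\gamma).\tag{6}$$

Let $U_\zeta\subseteq\mathcal P^n$ be the $\mathcal P$-span of $J_\zeta(U\cap\mathcal E^n)$. We say that $\psi$ is *tangent at $\zeta$* if $J_\zeta\psi\in U_\zeta$.

**Lemma 3.** *(i) If $\psi$ is tangent at $\zeta'$, then $T\psi$ is tangent at $\zeta$.*

*(ii) If $\zeta$ has order $\ell^k$, then $U_\zeta=\sum_{j<n}\mathcal P\cdot J_\zeta u_j$.*

*Proof.* (i) Write $J_{\zeta'}\psi=\sum_jc_j(z)J_{\zeta'}\varphi_j$ with $\varphi_j\in U\cap\mathcal E^n$. Eq. (6) gives $J_\zeta T\psi=\sum_jc_j(z/\gamma)J_\zeta T\varphi_j$, and each $T\varphi_j$ lies in $U\cap\mathcal E^n$.

(ii) The entries of $X$ are Laurent polynomials in $y=e^{z/a^n}$, with exponents of modulus at most $Rnb^n$. Up to a power of $y$, the minor $\Delta$ is thus a nonzero rational polynomial of degree at most $2Rn^2b^n<2^{k-1}$.

The constant term of $J_\zeta\Delta$ is the value of $\Delta$ at $y=\zeta^{1/a^n}$. This is a primitive $\ell^k$-th root of unity, whose degree over $\mathbb Q$ is at least $2^{k-1}$. The value is therefore nonzero, and $J_\zeta\Delta$ is a unit of $\mathcal P$.

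For $\varphi\in U\cap\mathcal E^n$, Cramer's rule gives $\Delta\varphi\in\sum_{j<d}\mathcal E u_j$. Applying $J_\zeta$ and dividing by $J_\zeta\Delta$ proves one inclusion. The other holds because every $u_j$ lies in $U\cap\mathcal E^n$. □

So Eq. (5) says that $T^i\psi$ is tangent at $\zeta$. If $\zeta$ has order $\ell^k$, then $\zeta^{1/\gamma^k}=1$. Iterating Eq. (6) gives $\mathbb C$-linear maps $L_\zeta$ and $L$ on $\mathcal P^n$ such that, for all $\psi\in\mathcal E^n$ and $j\ge0$,

$$J_\zeta T^{k+j}\psi=L_\zeta L^j(J_1\psi).\tag{7}$$

**Lemma 4** (Propagation). *Suppose that $\psi$ satisfies Eq. (5) at every primitive $\ell^k$-th root, and let $v=v_\ell(b)$. For all $i\ge k$ and $0\le j\le i-k$, the row $T^i\psi$ is tangent at every root of order $\ell^{k+vj}$.*

*Proof.* The space $\mathcal P^n$ has dimension $nN$. By Cayley–Hamilton, every power of $L$ is a linear combination of $L^0,\dots,L^{nN-1}$. Eq. (7) then extends Eq. (5) to all $i\ge k$, which is the case $j=0$.

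If $j\ge1$ and $\zeta$ has order $\ell^{k+vj}$, then $\zeta'$ has order $\ell^{k+v(j-1)}$. By induction, $T^{i-1}\psi$ is tangent at $\zeta'$, and Lemma 3(i) applies. □

## Final Step

*Proof of Theorem 1.* We use Lemma 2 with $\mathcal O=\mathbb Q[y,y^{-1}]$.

Suppose that the laws differ, and take $\varphi\in U\cap\mathcal E^n$ of mass one. By the Vandermonde determinant, $1,e^z,\dots,e^{(N-1)z}$ form a basis of $\mathbb Q[z]/(z^N)$. There is hence a row $\psi$ of the form (4) with $J_1\psi=J_1\varphi$. For $i\ge k$ and $\zeta$ of order $\ell^k$, Eq. (7) gives

$$J_\zeta T^i\psi=J_\zeta T^i\varphi\in U_\zeta.$$

By Lemma 3(ii), this is Eq. (5).

Conversely, suppose that $\psi$ satisfies Eqs. (4) and (5) and that the laws agree. Take $w$ from Lemma 2 and set

$$f_i=(T^i\psi)w\in\mathcal E.$$

By Eq. (2), $f_i(0)=1$. Let $c$ be the product of a common denominator of the coefficients of $\psi$ and one of the coefficients of $w$. It does not depend on $i$. For $i\ge\max(k,n)$ we can write

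$$cD^if_i(z)=F_i\big(e^{z/a^i}\big),\qquad F_i\in\mathbb Z[y,y^{-1}],\qquad F_i(1)=cD^i.$$

Since $Uw=0$, every element of $U_\zeta$ annihilates $J_\zeta w$. Tangency of $T^i\psi$ at $\zeta$ therefore implies $J_\zeta f_i=0$. This says that $F_i$ vanishes to order at least $N$ at $\zeta^{1/a^i}$, a root of unity of the same order as $\zeta$.

By Lemma 4, $F_i$ is thus divisible by the $N$-th power of each of the cyclotomic polynomials of orders $\ell^{k+vj}$, for $0\le j\le i-k$. These polynomials are pairwise coprime and monic, so their product divides $F_i$ with a quotient in $\mathbb Z[y,y^{-1}]$. Each takes the value $\ell$ at $1$. Hence $\ell^{N(i-k+1)}$ divides $cD^i$, that is,

$$N(i-k+1)\le v_\ell(c)+(N-1)i.$$

This fails for large $i$. □

# B Further Lemmas for the Algorithm

Let $\mathbb F$ be the field generated by the $\ell^k$-th roots of unity. Its Galois group is abelian and acts transitively on the primitive roots. For each primitive root $\zeta$, the equations expressing (5) have coefficients in $\mathbb F$.

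Put $q=nN$. Let $Y_\zeta\subseteq\mathbb F^q$ be the subspace of vectors $x$ for which these equations can be completed by suitable multipliers. Whether the multipliers have coefficients in $\mathbb F$ or in $\mathbb C$ makes no difference. Set $Y=\bigcap_\zeta Y_\zeta$.

Every automorphism $\tau$ satisfies $\tau Y_\zeta=Y_{\tau\zeta}$, so $\tau Y=Y$. If $Y$ contains a vector with coordinate sum one, the average of its conjugates is a rational vector with the same properties. By Theorem 1, the laws differ if and only if $Y$ contains a vector with coordinate sum one.

**Lemma 5** (Sampling). *With probability at least $9/10$, the intersection of $10q^2$ independent uniformly chosen spaces $Y_\zeta$ equals $Y$.*

*Proof.* By dimension, $Y=Y_{\zeta_1}\cap\dots\cap Y_{\zeta_q}$ for some roots, possibly repeated. Applying $\tau$ gives $Y=\bigcap_jY_{\tau\zeta_j}$ for every $\tau$.

Let $Z\supsetneq Y$ be a subspace. For each $\tau$, at least one of the $q$ spaces $Y_{\tau\zeta_j}$ fails to contain $Z$. If $\tau$ is uniform, each $\tau\zeta_j$ is uniform, so a union bound gives $\Pr_\zeta[Z\not\subseteq Y_\zeta]\ge1/q$.

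Until the running intersection reaches $Y$, each draw thus lowers its dimension with probability at least $1/q$. The expected number of draws needed is at most $q^2$, and Markov's inequality concludes. □

**Lemma 6** (Numerical Ranks). *The two ranks in Algorithm 1 can be computed in polynomial time, correctly with probability at least $9/10$ over the drawn roots.*

*Proof.* Put $K=k+nN$. For $i\le K$ and $j,j'<N$, the coefficient of $z^j$ in an entry of $J_\zeta T^i(e^{j'z}\mathbf e_s)$ is a sum over paths of the form

$$\sum\Pr(\text{path})\,\zeta^\alpha\frac{\alpha^j}{j!},\qquad \alpha\in a^{-K}\mathbb Z,\qquad |\alpha|\le(N+KR)b^K.$$

Up to sign, every entry of our system is $0$, $1$, such a sum, or a difference of two such sums. After multiplication by $D^Ka^{KN}N!$, the entries are algebraic integers whose conjugates all have modulus at most $2^{\mathrm{poly}}$.

By Eq. (6), the entries are obtained from at most $K$ matrix products over $\mathcal P$, with factors of norm at most $2^{\mathrm{poly}}$. Exponents of roots of unity are computed exactly modulo $\ell^k$. The entries can therefore be approximated to any polynomial number of bits in polynomial time.

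Let $W$ be either of the two scaled matrices, and let $\sigma_j$ be the sum of the squared moduli of its $j\times j$ minors. The rank of $W$ is the largest $j$ with $\sigma_j\ne0$. By Cauchy–Binet, the $\sigma_j$ are, up to sign, the coefficients of the characteristic polynomial of $WW^*$. They too can be approximated in polynomial time. They are algebraic integers, and their conjugates are bounded by $2^\beta$ for a polynomial $\beta\ge1$ computable from the bounds above.

If $\sigma_j\ne0$, its norm is a nonzero integer, so $\prod_\tau|\tau\sigma_j|\ge1$. The fraction of automorphisms with $|\tau\sigma_j|\le2^{-\beta'}$ is then at most $\beta/(\beta+\beta')$.

Applying $\tau$ to all the drawn roots preserves their joint distribution. It replaces $\sigma_j$ by $\tau\sigma_j$, because $\tau$ commutes with complex conjugation. It follows that

$$\Pr\big[0<\sigma_j\le2^{-\beta'}\big]\le\beta/\beta'.$$

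Let $h$ be the total number of the $\sigma_j$ for the two matrices, and take $\beta'=10h\beta$. Compute each $\sigma_j$ within $2^{-\beta'-2}$, and declare it zero when the result is below $2^{-\beta'-1}$. All these decisions are correct with probability at least $9/10$. □

*Proof of Theorem 2.* A linear system is solvable exactly when its coefficient and augmented matrices have the same rank. By Lemmas 5 and 6, Algorithm 1 runs in polynomial time and is correct with probability at least $4/5$. Drawing the roots by rejection from fair bits, with a polynomial cutoff, changes this probability negligibly. For each pair of states, take the majority of $O(\log(n/\delta))$ runs, and apply a union bound. □

*Proof of Corollary 1.* Let $\rho$ count the reward vectors and put $E=(n!)^{\rho-1}$. Parametrize a policy $\pi$ by the probabilities of all but one of the actions at each state. For a direction $\theta$, consider the scalar rewards $\langle\theta,r\rangle$. Differentiating Eq. (1) gives

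$$\big(I-\gamma^jA(0)\big)M^{(j)}(0)=\sum_{i<j}\binom ji\gamma^iA^{(j-i)}(0)M^{(i)}(0).$$

By induction and Cramer's rule,

$$p_j(\pi,\theta)=uM^{(j)}(0)\prod_{i=1}^j\det\big(I-\gamma^iA(0)\big)$$

is a polynomial of degree at most $nj$ in $\pi$ and at most $j$ in $\theta$. The determinants are nonzero at every policy.

Suppose that two states have different joint laws under some policy. By the Cramér–Wold theorem, some direction distinguishes them. By Lemma 1, $p_j$ is then a nonzero polynomial for some $j<E$.

Draw all the coordinates of $(\pi,\theta)$ independently from an equally spaced grid of $\lceil2n^2(n+1)E/\delta\rceil$ points in $[0,1/|\mathcal A|]$, where $\mathcal A$ is the action set. The result is a valid policy and a direction, both of polynomial bit length. By the Schwartz–Zippel lemma, a nonzero polynomial vanishes at the drawn point with probability at most its degree divided by the grid size.

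With probability at least $1-\delta/2$, every pair that should be separated is therefore separated in the resulting scalar model. Pairs that should be merged always remain merged. Theorem 2 with error $\delta/2$ gives the second statement. For the first, keep $\pi$ fixed and draw only $\theta$. □

# C Proof of the Hardness Theorem

We use the following result of Mahajan and Vinay [1997]. From a matrix one can construct, in polynomial time, a layered directed graph with one source and one sink such that the determinant is the sum, over all source–sink paths, of the product of the edge labels. Up to sign, each label is $1$ or an entry of the matrix.

Expand the affine forms into parallel edges, so that every label is $c$ or $cx_i$ with $c$ a nonzero integer. Let all source–sink paths have length $H$, and let $f(x_1,\dots,x_m)$ be the determinant. Let $W\ge1$ be an integer bounding the sum of $|c|$ over the edges leaving any vertex.

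The model has one action, a state $(v,\varepsilon)$ for each vertex $v$ and sign $\varepsilon\in\{+,-\}$, and an absorbing state with reward zero. Its transitions are as follows.

- For an edge $v\to v'$ leaving layer $t$, where the source has layer $0$, move from $(v,\varepsilon)$ to $(v',\varepsilon\operatorname{sgn}c)$ with probability $|c|/W$. Pay $\gamma^{-t}(H+1)^{i-1}$ if the label is $cx_i$, and zero if it is constant.
- At a vertex other than the sink, send the remaining probability to the absorbing state with reward zero.
- At the sink, move to the absorbing state, paying $0$ if $\varepsilon=+$ and $1$ if $\varepsilon=-$.

All the numbers have polynomial bit length. Compare the two signed copies of the source. A path that is absorbed early contributes equally to both transforms. A path that reaches the sink arrives with opposite signs from the two copies. Summing over these paths gives

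$$uM(z)=W^{-H}\big(1-e^{\gamma^Hz}\big)\,f\big(e^z,e^{(H+1)z},\dots,e^{(H+1)^{m-1}z}\big).$$

Each variable has degree at most $H$ in $f$, so distinct monomials yield distinct frequencies. Hence $uM=0$ if and only if $f=0$, which proves Theorem 3. □
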